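# Quantum inductive inference without Markov chain theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Bonner [Theoretical Computer Science 397 (2008) 70–76] found, for every $\epsilon\in(0,1)$, a class of total recursive functions which a quantum finite automaton learns with probability $1-\epsilon/2$, but no probabilistic finite automaton learns with any fixed probability above $1/2$. Their lower bound rests on the convergence theorem for finite Markov chains. We give a simpler proof, for the same classes and probabilities, which does not need that theorem. It compares a block of input with the same block doubled, and uses the fact that a linear map of a polytope onto itself permutes the vertices.

*Keywords:* Inductive inference; Limited memory; Quantum automata; Probabilistic automata

## 1. Introduction

In the model of learning due to Gold [6], an inductive inference machine (IIM) receives the values $f(0),f(1),\ldots$ of a total recursive function and tries to name a program for it. Programs are natural numbers, and $\phi_i$ is the function computed by program $i$ in a fixed acceptable programming system. The machine *finitely identifies*, or *learns*, $f$ if it stops after a single output $i$ with $\phi_i=f$.

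Freivalds and Bonner [3] showed that quantum machines with finite memory can learn classes that deterministic and probabilistic machines with finite memory cannot. The hard part is the probabilistic lower bound. For it they invoke the theorem that, for a stochastic matrix $P$ and a suitable $\mu\ge1$, the sequence $P^{\mu},P^{2\mu},\ldots$ converges. That theorem is usually derived from the classification of the states of a Markov chain, or from Perron–Frobenius theory. The closest later work we know is Gainutdinova and Yakaryılmaz [5], where an irrational rotation separates quantum from probabilistic automata on a unary promise problem. Their lower bound uses the same theorem.

Our proof needs no such convergence theorem, because any limit point of the powers of $P$ will do. We choose block lengths $u$ close to $\pi/2$ modulo $2\pi$ in such a way that a given classical machine confuses $u$ with $2u$. A quantum machine still tells a quarter turn from a half turn. Apart from elementary compactness and convexity, we quote only the irrationality of $\pi$ and the double recursion theorem, both of which are also used in [3].

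## 2. Limited memory learning

We use the machines of [3], which derive from those of Freivalds and Smith [4]. A *probabilistic limited memory IIM* has finitely many states, one of them initial and some of them halting. It reads the values of $f$ once, in order. A value $\sigma$ multiplies the column vector of state probabilities by a stochastic matrix $\delta_\sigma$, that is, by a nonnegative real matrix with all column sums 1. This matrix depends only on the class of $\sigma$ in some finite partition of the natural numbers. On entering a halting state, the machine outputs the value just read and stops.

A class $U$ belongs to $PrLFIN\langle p\rangle$ if one such machine learns each $f\in U$ with probability at least $p$. It belongs to $LFIN$ if a deterministic machine, one whose matrices have entries 0 and 1 only, learns each $f\in U$. Thus $LFIN\subseteq PrLFIN\langle1\rangle$.

We identify a function with its string of values, and use exponents for repetition. Smullyan's double recursion theorem, see Rogers [13, Ch. 11], states that for all total recursive $g,h$ there are $r,s$ with $\phi_r=\phi_{g(r,s)}$ and $\phi_s=\phi_{h(r,s)}$. For a finite string $\beta$, a program for $\beta\,r\,s\,2^\infty$ can be computed from $r$ and $s$. Hence, for any finite strings $\beta,\beta'$, there are $r,s$ such that

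$$\phi_r=\beta\,r\,s\,2^\infty,\qquad \phi_s=\beta'\,r\,s\,2^\infty. \tag{1}$$

## 3. Quantum finite automata

The quantum learners of [3] are based on the automata of Kondacs and Watrous [7] and of Moore and Crutchfield [8]. The probability vector is replaced by a unit vector of amplitudes, at first concentrated on the initial state, and the matrices $\delta_\sigma$ are unitary.

An update may be followed by a measurement. The machine then halts, and outputs the value just read, with probability equal to the sum of the squared moduli of the amplitudes of the halting states. Otherwise those amplitudes are set to zero, the vector is normalized, and reading continues. A class $U$ belongs to $QLFIN\langle p\rangle$ if one such machine learns each $f\in U$ with probability at least $p$.

## 4. Quantum versus classical limited memory learning

Fix $\epsilon\in(0,1)$. The separating class is that of Freivalds and Bonner.

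**Definition 4.1** ([3]). Consider the functions $f=2\,\alpha\,r\,s\,2^\infty$, where $r,s>2$ and $\alpha$ is a binary string with $u$ zeros and $v$ ones. The class $V_\epsilon$ consists of those for which

(a) $\cos^2u+\sin^2v<\epsilon$ and $f=\phi_r$, or

(b) $\cos^2v+\sin^2u<\epsilon$ and $f=\phi_s$.

The two theorems below together give Theorems 4.1–4.3 of [3]. We first prove the one property of stochastic matrices that we need. The property is not new. It follows from Markov chain theory, and is closely related to the description of groups of stochastic and nonnegative matrices in Schwarz [14] and Flor [2]. The idea of letting a stochastic matrix act on the vertices of a limiting polytope goes back to Pullman [10].

**Lemma 4.1.** *Let $P$ be a $k\times k$ stochastic matrix, and let $c=k!$. If $n_j\to\infty$ and $P^{n_j}\to Q$, then $Q^{2c}=Q^c$.*

**Proof.** Thin the sequence so that $n_{j+1}\ge2n_j$. The stochastic matrices form a compact set, so in

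$$P^{n_{j+1}}=P^{2n_j}\,P^{n_{j+1}-2n_j}$$

the last factor has a stochastic limit point $S$, and $Q=Q^2S$.

Let $K$ be the convex hull of the columns of $Q$. Then $QK$ is the convex hull of the columns of $Q^2$. The identities $Q=Q^2S$ and $Q^2=QQ$ show that each of these hulls contains the other, so $QK=K$.

Let $W$ be the set of vertices of $K$, of which there are at most $k$. Since $K=QK$ is the convex hull of $QW$, we have $W\subseteq QW$. As $W$ is finite, $Q$ permutes it. Therefore $Q^c$ fixes every vertex, hence every point of $K$, and in particular its own columns. □

**Theorem 4.1.** *If $p>\frac12$, then $V_\epsilon\notin PrLFIN\langle p\rangle$. In particular, $V_\epsilon\notin LFIN$.*

**Proof.** Let $M$ learn every function in $V_\epsilon$ with probability at least $p$. To account for early outputs, add three absorbing states, which record that $M$ has stopped with output 0, 1 or 2. Let $k$ be the resulting number of states, and put $c=k!$. Let $A$ and $B$ be the matrices for the values 0 and 1, and let $\xi$ be the distribution after the initial value 2.

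Since $\pi$ is irrational [9], the natural numbers are distinct modulo $2\pi$. By the pigeonhole principle, their positive differences include arbitrarily small nonzero angles, whose multiples go round and round the circle in small steps. So we can choose positive integers $n_1<n_2<\cdots$ with

$$n_j\to\frac{\pi}{2c}\pmod{2\pi}.$$

Pass to a subsequence on which $A^{n_j}$ and $B^{n_j}$ converge, and let $u$ run through the numbers $cn_j$. Then $u\to\pi/2$ modulo $2\pi$, and so

$$\cos^2u+\sin^2 2u\to0. \tag{2}$$

By Lemma 4.1, $A^u$ and $A^{2u}$ have the same limit, and so do $B^u$ and $B^{2u}$. The strings $2\,0^u1^{2u}$ and $2\,0^{2u}1^u$ therefore lead $M$ to distributions $\eta=B^{2u}A^u\xi$ and $\eta'=B^uA^{2u}\xi$ with

$$\eta-\eta'\to0. \tag{3}$$

For each $u$, use (1) to obtain $r,s$ with

$$\phi_r=2\,0^u1^{2u}\,r\,s\,2^\infty,\qquad \phi_s=2\,0^{2u}1^{u}\,r\,s\,2^\infty .$$

The lengths of the leading blocks of zeros show that $\phi_r\ne\phi_s$, and that each of $r,s$ determines $u$. Hence $r,s>2$ for all but finitely many $u$. By (2), for large $u$ both functions lie in $V_\epsilon$, the first by (a) and the second by (b).

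Let $\psi_i\in[0,1]$ be the probability that $M$, in state $i$ with $r\,s\,2^\infty$ left to read, has output or will output a program for $\phi_r$. Such a program is correct for the input $\phi_r$ and incorrect for the input $\phi_s$. So, for large $u$, we have $\sum_i\psi_i\eta_i\ge p$ and $\sum_i\psi_i\eta'_i\le1-p$, whence

$$2p-1\le\sum_i|\eta_i-\eta'_i|.$$

By (3), $p\le\frac12$. □

The last paragraph is the comparison of distributions due to Rabin [11], applied, as in [3], to a pair of self-referential functions. For the upper bound we keep the two rotating counters of [3], but need six states instead of ten.

**Theorem 4.2.** *$V_\epsilon\in QLFIN\langle1-\epsilon/2\rangle$.*

**Proof.** Take states $1,\ldots,6$, with 1 initial and $5,6$ halting. The value 2 rotates the coordinate plane $(1,3)$ by $\pi/4$. The values 0 and 1 rotate the planes $(1,2)$ and $(3,4)$, respectively, by one radian. Every larger value permutes the states in the cycles $1\to2\to5\to1$ and $4\to3\to6\to4$.

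After $2\,\alpha$ the amplitudes are

$$\tfrac1{\sqrt2}(\cos u,\ \sin u,\ \cos v,\ \sin v,\ 0,\ 0).$$

The second and third of these reach the halting states when $r$ is read, and the first and fourth when $s$ is read. Measuring at these two steps, the machine outputs $r$ with probability $\frac12(\cos^2v+\sin^2u)$, and $s$ with the remaining probability $\frac12(\cos^2u+\sin^2v)$. In case (a), $r$ is correct and the second probability is below $\epsilon/2$. In case (b), $s$ is correct and the first is below $\epsilon/2$. □

Like the automaton in [3], this one is real, does not depend on $\epsilon$, and makes only one measurement whose outcome is uncertain. Measuring after every value would not change its behavior.

## 5. Conclusions

The saving comes from the order of the choices. The proofs in [3,5] first establish, by Markov chain theory, that the machine settles down along a whole arithmetic progression, and then search that progression for inputs requiring different answers. Here the single angle $\pi/(2c)$ is chosen first, compactness supplies a limit, and doubling supplies the second input. Transient states, periods and eigenvalues do not appear.

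The proof also locates the difference between the two kinds of machine. A polytope with at most $k$ vertices has at most $k!$ symmetries, whereas a circle of amplitudes can be turned through any angle.

The threshold in Theorem 4.1 is exact, since a fair choice between $r$ and $s$ succeeds with probability at least $1/2$. As in [3], one radian may be replaced, in Definition 4.1 and in the automaton, by any angle $\theta$ with $\theta/\pi$ irrational. One then chooses $n_j\theta\to\pi/(2c)$ modulo $2\pi$.
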